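\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\LIS}{(\mathrm{LIS})}

\begin{document}

\title{\bf A SHORT PROOF OF THE INTERNAL STABILITY CRITERION FOR LINEAR FORMATIONS}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of Lakeyev's criterion for the internal stability of a linear formation on a weakly connected acyclic digraph, with continuous open-loop controls for the leaders and affine feedback for the followers. For any number of leaders, both directions are read off from one block triangular differential equation.

{\it Keywords:} formation, input-to-state stability, acyclic digraph, relative coordinates, Hurwitz matrix.
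\end{abstract}

\section{Introduction}

Internal stability is a way of saying that a group of controlled objects keeps its shape. Each object is asked to hold prescribed displacements from the objects it follows. The errors in these displacements should decay when the leaders of the group are unforced, and should be eventually small when the leaders' controls are small. Tanner, Pappas and Kumar \cite{t1,t2} expressed this requirement through Sontag's input-to-state stability \cite{s1}.

For linear objects and affine feedback, Lakeyev \cite{l1,l2} determined exactly when the requirement can be met. The proof in \cite{l2} works with the errors on the edges of the graph. These errors are in general dependent, so their equations have to be rearranged by identities along paths. The case of several leaders needs a separate combinatorial lemma, and sufficiency is obtained by estimating single and iterated integrals inductively over the levels of the graph. We know of no earlier proof by another route.

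Several devices from neighbouring problems are useful here. Subtracting the state of one agent from all the others is standard in consensus and formation problems; see, for example, Ma and Zhang \cite{m1,m2}. The triangular form of the closed loop on an acyclic graph is also well known \cite{zh,gs}. The linear equations in the criterion are a special case of the regulator equations of Francis \cite{f}, whose role in synchronization is explained in \cite{w}.

This paper proves the whole of \cite[Theorem~1]{l2}, including the formula for the controls, under the same assumptions. We measure every object from the first leader and regard the other leaders as followers with zero feedback. Once the displacements are known to be consistent, the size of the error is just a norm of the relative state. The problem then reduces to the stability of one matrix, and the path identities, the combinatorial lemma and the induction on estimates are not needed. From \cite{l2} we keep the parametrization of the feedback and two test motions: the one starting at the origin and the one starting in the ideal configuration. No result of the papers cited above is used in the proof.

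\section{Basic notions and definitions}

The setting and most of the notation are those of \cite{l2}.

\begin{definition}
A {\bf linear formation} consists of an acyclic digraph $G=(V,E)$ on $V=\{1,\dots,l\}$, $l\ge2$, vectors $d_{ij}\in\R^n$ for $(i,j)\in E$, and control systems
\begin{equation}\label{sys}
\dot x_i=A_ix_i+B_iu_i,\qquad x_i\in\R^n,\quad u_i\in\R^m,\quad i\in V,\quad t\ge0,
\end{equation}
with constant real matrices $A_i$, $B_i$.
\end{definition}

Object $i$ follows the objects in $L_i=\{j:(i,j)\in E\}$. It is a {\bf leader} if $L_i=\varnothing$, and a {\bf follower} otherwise. The {\bf errors} and their total size are
$$
z_{ij}=x_i-x_j+d_{ij},\qquad
\|z\|=\Bigl(\sum_{(i,j)\in E}\|z_{ij}\|^2\Bigr)^{1/2},
$$
where $\|\cdot\|$ is the Euclidean norm.

As in \cite{l2}, we assume that $G$ is {\bf weakly connected} (Remark~\ref{disc} treats other graphs). Using acyclicity, we number the vertices so that the leaders are $1,\dots,l_0$ and $j<i$ whenever $(i,j)\in E$.

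The control of a leader is an arbitrary continuous function of time. By a {\bf feedback} we mean a family of follower controls
\begin{equation}\label{fb}
u_i=S_ix_i+\sum_{j\in L_i}K_{ij}x_j+k_i,\qquad
S_i,K_{ij}\in\R^{m\times n},\quad k_i\in\R^m,\quad i>l_0 .
\end{equation}
The class $\mathcal K$ consists of the continuous strictly increasing functions on $[0,\infty)$ that vanish at $0$. A continuous function $\beta$ on $[0,\infty)^2$ is in $\mathcal{KL}$ if $\beta(\cdot,t)\in\mathcal K$ for each $t$, and $\beta(a,t)\to0$ as $t\to\infty$ for each $a$.

\begin{definition}
The formation is {\bf linearly internally stable}, or has property $\LIS$, if there are $\beta\in\mathcal{KL}$ and $\gamma_1,\dots,\gamma_{l_0}\in\mathcal K$ such that, whatever the leaders' controls, some feedback gives
\begin{equation}\label{iss}
\|z(t)\|\le\beta(\|z(0)\|,t)+\sum_{i\le l_0}\gamma_i\Bigl(\sup_{0\le\tau\le t}\|u_i(\tau)\|\Bigr)
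\end{equation}
for all initial states and all $t\ge0$. Property $\LIS_1$ requires that a single feedback serve for all controls of the leaders. Property $\LIS_0$ requires a feedback giving \eqref{iss} only when all controls of the leaders are zero.
\end{definition}

Thus $\LIS_1\Rightarrow\LIS\Rightarrow\LIS_0$.

For a follower $i$ let $p(i)=\max L_i$, and define
$$
D_i=0\quad(i\le l_0),\qquad D_i=d_{ip(i)}+D_{p(i)}\quad(i>l_0).
$$
We shall work with the {\bf relative states}
$$
y_i=x_i+D_i-x_1,\qquad y=(y_2,\dots,y_l)\in\R^{n(l-1)} .
$$
Here $y_1=0$. The passage from $(x_1,\dots,x_l)$ to $(x_1,y)$ is an invertible affine change of variables, so $x_1(0)$ and $y(0)$ can be prescribed independently. In these variables
\begin{equation}\label{zy}
z_{ij}=y_i-y_j+(d_{ij}-D_i+D_j).
\end{equation}
Put
$$
|y|_G=\Bigl(\sum_{(i,j)\in E}\|y_i-y_j\|^2\Bigr)^{1/2}.
$$
This is the Euclidean norm of a linear image of $y$. If it vanishes, then by weak connectivity every $y_i$ equals $y_1=0$. Hence $|\cdot|_G$ is a {\bf norm} on $\R^{n(l-1)}$, and \eqref{zy} shows that
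\begin{equation}\label{norm}
\|z\|=|y|_G\qquad\text{if } d_{ij}=D_i-D_j \text{ for all }(i,j)\in E .
\end{equation}

A square matrix is {\bf Hurwitz} if all its eigenvalues have negative real part. Besides variation of constants, we need one textbook consequence of the Jordan form. A matrix $H$ is Hurwitz if and only if $e^{tH}\eta\to0$ as $t\to\infty$ for every $\eta$; in that case, for any norm $|\cdot|$ there are $C,\alpha>0$ with
\begin{equation}\label{exp}
|e^{tH}\eta|\le Ce^{-\alpha t}|\eta|\qquad\text{for all }\eta\text{ and all }t\ge0 .
\end{equation}

\section{Necessary conditions for property $\LIS_0$}

We first write the closed loop in the new variables, for an {\bf arbitrary} feedback \eqref{fb}. For a follower set $v_i=0$ and
\begin{equation}\label{par}
N_i=S_i+\sum_{j\in L_i}K_{ij},\qquad
\tilde k_i=k_i-S_iD_i-\sum_{j\in L_i}K_{ij}D_j .
\end{equation}
For a leader set $v_i=u_i$, $S_i=N_i=0$ and $\tilde k_i=0$. Since $x_j=y_j+x_1-D_j$, every object then has the control
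$$
u_i=S_iy_i+\sum_{j\in L_i}K_{ij}y_j+N_ix_1+\tilde k_i+v_i .
$$
Substituting it into $\dot y_i=A_i(y_i+x_1-D_i)+B_iu_i-A_1x_1-B_1v_1$ gives
$$
\dot y_i=(A_i+B_iS_i)y_i+\sum_{j\in L_i}B_iK_{ij}y_j+P_ix_1+q_i+w_i,
$$
where
$$
P_i=A_i+B_iN_i-A_1,\qquad q_i=B_i\tilde k_i-A_iD_i,\qquad w_i=B_iv_i-B_1v_1 .
$$
Stacking the rows $i=2,\dots,l$, we obtain
\begin{equation}\label{main}
\dot y=Hy+Px_1+q+w .
\end{equation}
Because $y_1=0$ and $j<i$ for $j\in L_i$, the matrix $H$ is block lower triangular with diagonal blocks $A_i+B_iS_i$, $i=2,\dots,l$. Its spectrum is the union of their spectra. Therefore the condition
\begin{equation}\label{star}
H\text{ is Hurwitz},\qquad P=0,\qquad q=0
\end{equation}
is equivalent to
\begin{equation}\label{rows}
A_i+B_iS_i\text{ is Hurwitz},\quad B_iN_i=A_1-A_i,\quad B_i\tilde k_i=A_iD_i\qquad(2\le i\le l).
\end{equation}

\begin{proposition}\label{p1}
If the formation has property $\LIS_0$, then $d_{ij}=D_i-D_j$ for all $(i,j)\in E$.
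\end{proposition}

\begin{proposition}\label{p2}
Every feedback that provides $\LIS_0$ satisfies \eqref{star}.
\end{proposition}

The proofs of the two propositions and of the theorem below are in the Appendix. Proposition~\ref{p1} and its argument come from \cite[Proposition~1]{l2}.

\section{Necessary and sufficient conditions for linear internal stability}

The criterion consists of the identities of Proposition~\ref{p1} and the rows of \eqref{rows}, listed separately for followers and for leaders.

\begin{theorem}[Lakeyev \cite{l1,l2}]\label{th}
A linear formation with a weakly connected graph has property $\LIS$ if and only if all of the following hold:
\begin{itemize}
\item[1)] for each $i>l_0$ some $S_i\in\R^{m\times n}$ makes $A_i+B_iS_i$ Hurwitz, that is, $(A_i,B_i)$ is stabilizable;
\item[2)] for each $i>l_0$ the equations
$$
B_iN_i=A_1-A_i,\qquad B_i\tilde k_i=A_iD_i
$$
have solutions $N_i\in\R^{m\times n}$, $\tilde k_i\in\R^m$;
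\item[3)] $d_{ij}=D_i-D_j$ on every edge $(i,j)$;
\item[4)] in case $l_0>1$, the matrices $A_1,\dots,A_{l_0}$ are equal and Hurwitz.
\end{itemize}
Under these conditions, take any $S_i$, $N_i$, $\tilde k_i$ as in 1), 2), and any $K_{ij}$, $k_i$ with
\begin{equation}\label{gain}
\sum_{j\in L_i}K_{ij}=N_i-S_i,\qquad
k_i=\tilde k_i+S_iD_i+\sum_{j\in L_i}K_{ij}D_j\qquad(i>l_0).
\end{equation}
Then the feedback \eqref{fb} provides $\LIS_1$. More precisely, there are $C,\alpha,c>0$ such that
\begin{equation}\label{est}
\|z(t)\|\le Ce^{-\alpha t}\|z(0)\|+c\sum_{i\le l_0}\sup_{0\le\tau\le t}\|u_i(\tau)\|
\end{equation}
for all controls of the leaders, all initial states and all $t\ge0$.
\end{theorem}

The necessity proof starts from any feedback providing $\LIS_0$ and shows that it is one of those described in the theorem. So we also recover Corollary~1 and the description of all controls in Remark~4 of \cite{l2}.

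\begin{corollary}
For a linear formation with a weakly connected graph, the three properties $\LIS_0$, $\LIS$, $\LIS_1$ coincide. When they hold, a feedback provides $\LIS_0$, or equivalently $\LIS_1$, exactly when it is one of the feedbacks of Theorem~\ref{th}.
\end{corollary}

\begin{remark}\label{disc}
The proof of Proposition~\ref{p1} does not use connectivity. If a disconnected formation has $\LIS_0$, we may therefore start all weak components but one with zero error, by taking $x_i(0)=-D_i$ on them. The remaining component then inherits $\LIS_0$. Conversely, the estimates \eqref{est} for the components can be added. Thus an arbitrary linear formation has $\LIS$ exactly when each weak component containing an edge, regarded as a formation, satisfies 1)--4).
\end{remark}

\section*{Appendix}

\noindent{\bf Proof of Proposition \ref{p1}.}
Take a feedback providing $\LIS_0$, give the leaders zero controls, and start all objects at the origin. The leaders stay there, so $y_i\equiv0$ for $i\le l_0$. By \eqref{iss}, $z(t)\to0$ as $t\to\infty$. For $i>l_0$, formula \eqref{zy} and the definition of $D_i$ give $y_i=y_{p(i)}+z_{ip(i)}$, with $p(i)<i$. By induction on $i$, every $y_i(t)$ tends to $0$. Letting $t\to\infty$ in \eqref{zy} yields $d_{ij}-D_i+D_j=0$. \hfill$\blacksquare$

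\medskip
\noindent{\bf Proof of Proposition \ref{p2}.}
Give the leaders zero controls, so that $w=0$. By Proposition~\ref{p1} and \eqref{norm}, inequality \eqref{iss} reads
$$
|y(t)|_G\le\beta(|y(0)|_G,t).
$$
Choose $y(0)=0$ and an arbitrary $x_1(0)=\xi$. Since $\beta(0,t)=0$, we have $y\equiv0$, and \eqref{main} at $t=0$ gives $P\xi+q=0$. As $\xi$ is arbitrary, $P=0$ and $q=0$. Equation \eqref{main} is now $\dot y=Hy$, and the same inequality shows that $e^{tH}y(0)\to0$ for every $y(0)$. Hence $H$ is Hurwitz. \hfill$\blacksquare$

\medskip
\noindent{\bf Proof of Theorem \ref{th}.}
For a leader, $S_i$, $N_i$, $\tilde k_i$ and $D_i$ vanish. The rows $2\le i\le l_0$ of \eqref{rows} thus say that $A_i$ is Hurwitz and equals $A_1$. Together they are exactly condition~4).

{\it Necessity.} Property $\LIS$ implies $\LIS_0$; take any feedback providing the latter. Proposition~\ref{p1} gives 3), and Proposition~\ref{p2} gives \eqref{rows}. The leaders' rows are 4). The followers' rows show that the parameters $S_i$, $N_i$, $\tilde k_i$ of this feedback satisfy 1) and 2). They also satisfy \eqref{gain}, which is a rearrangement of \eqref{par}.

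{\it Sufficiency.} Assume 1)--4) and take any feedback described in the theorem. At least one exists, because $L_i\ne\varnothing$ for $i>l_0$. By \eqref{gain}, its parameters \eqref{par} are the chosen $N_i$, $\tilde k_i$. So 1), 2) and 4) give \eqref{rows}, and \eqref{main} becomes $\dot y=Hy+w$ with $H$ Hurwitz. Hence
$$
y(t)=e^{tH}y(0)+\int_0^te^{(t-\tau)H}w(\tau)\,d\tau .
$$
The vector $w$ is a fixed linear function of $u_1,\dots,u_{l_0}$, so $|w|_G\le b\sum_{i\le l_0}\|u_i\|$ for some constant $b>0$. Applying \eqref{exp} in the norm $|\cdot|_G$, we get
$$
|y(t)|_G\le Ce^{-\alpha t}|y(0)|_G+\frac{Cb}{\alpha}\sum_{i\le l_0}\sup_{0\le\tau\le t}\|u_i(\tau)\| .
$$
By 3) and \eqref{norm} this is \eqref{est} with $c=Cb/\alpha$. It has the form \eqref{iss} with $\beta(a,t)=Ce^{-\alpha t}a$ and $\gamma_i(a)=ca$. Neither the feedback nor the constants depend on the leaders' controls, so $\LIS_1$ holds, and with it $\LIS$. \hfill$\blacksquare$

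\section{Conclusion}

For a linear formation with affine feedback on a weakly connected acyclic graph, each condition of Lakeyev's criterion has a direct meaning for equation \eqref{main}. Condition 3) makes the size of the error a norm of $y$. Condition 2) and the equality of the leaders' matrices remove the term $Px_1+q$. The stabilizability and Hurwitz requirements concern the diagonal blocks of $H$.

This also explains the difference between one leader and several. The first leader serves as the origin and contributes no diagonal block to $H$, so a sole leader may be unstable. Every further leader contributes its own matrix $A_i=A_1$ as a diagonal block, and no feedback of the followers can change that block.

\end{document}
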